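# A Converse to the Relative Loss Bounds for Single Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*— The worst-case loss bounds for training a single neuron by gradient descent or exponentiated gradient rest on a distance function that decreases whenever the neuron errs. We ask whether an update rule can have such a bound for any other reason. With three or more inputs, the answer is no. A rule that computes the new weights smoothly from the old weights and the current example has a loss bound on noise-free data if and only if it makes progress in a Bregman divergence. This divergence is unique up to scale. If all weight vectors are allowed, the rule must be exactly a mirror descent step, although no gradient structure is assumed. Two lower bounds follow. Every rule of the latter kind incurs loss quadratic in the norm of the target, even for a logistic neuron with three inputs, where remembering past examples gives constant loss. On a dense target with sparse instances, exponentiated gradient incurs loss quadratic in the dimension at every learning rate.**

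***Index Terms*— Bregman divergence, exponentiated gradient algorithm, lower bounds, matching loss function, mirror descent.**

## I. Introduction

A neuron with weight vector $w\in\mathbb R^N$ and increasing transfer function $\phi$ answers an instance $x$ with the prediction $\hat y=\phi(w\cdot x)$. In on-line learning it is then shown the outcome $y$ and charged a loss, after which an *update rule* changes its weights. Helmbold, Kivinen, and Warmuth [11] studied this process with the *matching loss*

$$L_\phi(y,\hat y)=\int_{\phi^{-1}(y)}^{\phi^{-1}(\hat y)}(\phi(a)-y)\,da. \tag{1}$$

They bounded the total loss of gradient descent (GD), and of exponentiated gradient with positive and negative weights (EG$^\pm$), relative to the loss of a fixed weight vector.

The two algorithms share two features. First, each is analyzed with a distance function, the squared Euclidean distance or the relative entropy, whose decrease pays for the loss. Second, in each a fixed function of the weights stays in the span of the past instances. These features come from the way the algorithms were designed, and one might expect many other rules to have loss bounds too. We ask which rules do.

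Our main result is that both features are forced. We allow any smooth function of the current weights and the current example as an update rule. We require only a weak bound on noise-free sequences, which are a special case for every relative loss bound. For $N\ge3$, such a bound holds if and only if the rule satisfies a progress invariant for a Bregman divergence. When the weights range over all of $\mathbb R^N$, the second feature follows as an exact identity. Many plausible rules are thereby excluded. For example, the average of the GD and EG$^\pm$ updates can be made to incur unbounded loss on correctly labeled examples, although the matching loss has no spurious local minima.

The characterization bears on two matters left open in [11]. One is whether the norms in the bounds are needed for nonlinear transfer functions. We show that they are, already for $N=3$, for smooth rules whose only memory is the weight vector. The other is the bound for EG$^\pm$ on dense targets, which was far above the losses seen in simulations. We show that its quadratic growth in $N$ is correct in the worst case.

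That Bregman divergences are *sufficient* for loss bounds is the basis of mirror descent [14] and its applications to single neurons [4], [13]. Srebro, Sridharan, and Tewari [16] showed that for a broad class of convex problems some mirror descent algorithm is nearly optimal, which does not restrict what other good algorithms look like. Csiszár [8] derived Bregman projections from consistency axioms, whereas our hypothesis concerns only performance.

The closest work concerns gradient descent in a reparameterized model. Ghai, Lu, and Hazan [10] proved regret bounds when the induced metric is a Hessian. Barakat *et al.* [2] constructed a reparameterization without this property on which adversarial losses force linear regret, by driving the iterates around a loop. Soleymani, Farina, and Jaillet [15] used loops to determine the deviations against which a given mirror descent algorithm has no regret. Azulay *et al.* [1] used scalar factors that turn a metric into a Hessian to compute implicit biases. All of these start from a gradient method. We classify arbitrary smooth rules, at their actual step sizes, against an adversary that must label every example correctly. Our passage from unreachable states to an integrating factor follows Carathéodory's derivation of entropy [5].

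Section II defines update rules and distance functions. Section III states the characterization and Section IV the lower bounds. Section V lists open problems, and the proofs are in the Appendix.

## II. Update Rules and Distance Functions

Throughout, $N\ge3$, smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean norm. The transfer function is smooth with $\phi'>0$. When quoting upper bounds we also assume $\phi'\le Z$. Weight vectors lie in a nonempty open convex set $\Omega\subseteq\mathbb R^N$, and instances lie on the unit sphere $\mathbb S$.

A finite example sequence is *noise-free* for the *target* $u\in\Omega$ if $y_t=\phi(u\cdot x_t)$ for all $t$. The *error* of $w$ on such an example is

$$\delta=\phi^{-1}(y)-w\cdot x=(u-w)\cdot x.$$

From (1) we get

$$L_\phi(y,\hat y)=\tfrac12\phi'(a)\delta^2\quad\text{for some $a$ between $u\cdot x$ and $w\cdot x$}, \tag{2}$$

$$L_\phi(y,\hat y)\ge m_u\min(\delta^2,|\delta|), \tag{3}$$

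where $2m_u$ is the minimum of $\phi'(a)$ over $|a|\le\|u\|+1$.

An *update rule on* $\Omega$ is a smooth map $A$ into $\Omega$, defined on all triples $(w,x,\delta)$ that arise in this way. It produces the weights $w_{t+1}=A(w_t,x_t,\delta_t)$. Since the triple determines $y$, this covers every smooth function of the weights and the example.

Let $V(u,w)\in[0,\infty]$ be the supremum of the rule's total loss over the noise-free sequences for $u$, with start vector $w$. Let $R(u,w)$ be the closure in $\Omega$ of the set of weight vectors produced on these sequences. We say that the rule *has a loss bound* if the following hold.

- **(B1)** For all $u,w\in\Omega$, the value $V(u,w)$ is finite and $R(u,w)$ is compact.
- **(B2)** For each $u\in\Omega$, we have $V(u,w)=O(\|w-u\|^2)$ as $w\to u$.

The constants may depend on $u$ in any way. For $\Omega=\mathbb R^N$, the compactness in (B1) already follows from finiteness and (3).

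For a smooth function $F$ on $\Omega$ with positive definite Hessian, write $H(w)=(\nabla^2F(w))^{-1}$ and

$$d_F(u,w)=F(u)-F(w)-\nabla F(w)\cdot(u-w). \tag{4}$$

This is the *Bregman divergence* of $F$. We call $F$ a *potential* if all the sets $\{w\in\Omega:d_F(u,w)\le r\}$ are compact. A *mirror rule* for $F$ is one that satisfies

$$\nabla F(w_{t+1})=\nabla F(w_t)+\alpha_tx_t \tag{5}$$

with a scalar $\alpha_t=\alpha(w_t,x_t,\delta_t)$.

Both algorithms of [11] are mirror rules with $\alpha_t=\eta(y_t-\hat y_t)$, where $\eta$ is the learning rate. For GD we have $\Omega=\mathbb R^N$ and $F(w)=\|w\|^2/2$. For EG$^\pm$ with scaling factor $U$, the $2N$ internal weights are proportional to $\exp(\pm U\theta_i)$, and

$$w=\nabla F^*(\theta),\qquad F^*(\theta)=\ln\sum_{j=1}^N\cosh(U\theta_j). \tag{6}$$

This maps $\mathbb R^N$ diffeomorphically onto $\Omega=\{w:\|w\|_1<U\}$. Here $F$ is the convex conjugate of $F^*$, and $d_F$ is the relative entropy between the internal weight vectors. Also $H(w)=U^2\operatorname{diag}(q)-ww^{\mathrm T}$, where $q_i=\cosh(U\theta_i)/\sum_j\cosh(U\theta_j)$. By [11, Lemmas 5 and 6], both algorithms have loss bounds in our sense when $\eta$ is small enough.

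## III. The Rules That Have Loss Bounds

*Theorem 1:* An update rule on $\Omega$ has a loss bound if and only if there is a potential $F$ with the following property. For every $u\in\Omega$ and every compact $K\subset\Omega$ there is $\gamma>0$ such that

$$\gamma L_\phi(\phi(u\cdot x),\phi(w\cdot x))\le d_F(u,w)-d_F(u,w') \tag{7}$$

for all $w\in K$ and $x\in\mathbb S$, where $w'=A(w,x,(u-w)\cdot x)$. In that case $F$ is unique up to a positive constant factor and an affine term, and

$$R(u,w)=\{v\in\Omega:d_F(u,v)\le d_F(u,w)\}. \tag{8}$$

Inequality (7) is the noise-free form of the invariant in [11], so that proof method applies whenever there is a bound to prove. By (8), the distance function can be read off from the behavior of the rule. Its decrease is the only constraint on where correct examples can lead the weights.

*Theorem 2:* An update rule on $\mathbb R^N$ that has a loss bound is a mirror rule for its potential. In particular, $\nabla F(w_t)-\nabla F(w_1)$ is always a linear combination of $x_1,\dots,x_{t-1}$.

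*Corollary 3:* Suppose that the rule $w_{t+1}=w_t+(y_t-\hat y_t)\,b(w_t,x_t)$ on $\mathbb R^N$ has a loss bound, where $b$ is a smooth vector-valued function. Then $b(w,x)=\eta(w,x)Hx$ for a positive scalar function $\eta$ and a *constant* positive definite matrix $H$.

Thus natural gradient steps on $\mathbb R^N$ have no loss bound unless the metric is constant up to a scalar factor.

We outline the proofs. By choosing $x$ almost orthogonal to $w-u$, an adversary produces a tiny error of either sign, and so moves the weights reversibly. If reversible moves filled an open set, they could undo any small update, and the loss would be unbounded. Hence the update direction, as a function of $x$, maps hyperplanes into hyperplanes, and projective geometry makes it linear up to scale. The reversible moves must also be tangent to hypersurfaces. Requiring this for all targets at once makes these hypersurfaces the spheres of one Bregman divergence. No update may cross a sphere outward, since the adversary could lead the weights back and repeat it. Finally, the progress in (7) is an affine function of the target, and an affine function that is nonnegative on a whole hyperplane is constant there. This gives (5).

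Three examples, verified in Section A.5, show the scope of the theorems.

1) The average of the GD and EG$^\pm$ updates has $V(u,w)=\infty$ for some $u$ and $w$, at all positive learning rates. This holds however the average is modified for larger errors to keep the weights in $\Omega$. By contrast, the interpolation between the two algorithms in [9] is done through a potential.
2) On a bounded $\Omega$, a rule with a loss bound need not be a mirror rule.
3) For $N=2$, Theorems 1 and 2 are false.

## IV. Lower Bounds

By (8), for a fixed target the worst-case loss is a nondecreasing function of the initial distance, $V(u,w)=\bar V(d_F(u,w))$. For a mirror rule we show that, for almost all $r$,

$$\bar V'(r)\ge\phi'(u\cdot x)\,x^{\mathrm T}H(w)x \tag{9}$$

whenever $d_F(u,w)=r$ and $x\in\mathbb S$ is orthogonal to $w-u$. In effect, the adversary moves the weights to the least favorable point of each sphere before allowing any progress. Together with Theorem 2, this gives a bound for all rules.

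*Theorem 4:* For every update rule on $\mathbb R^N$ that has a loss bound, and every $U>0$, there is a target $u$ with $\|u\|=U$ and

$$V(u,0)\ge\frac{\phi'(0)\,U^2}{35}.$$

For instances of norm $X$, rescaling replaces $U$ by $UX$. The noise-free bound for GD in [11] is $2Z(UX)^2$. Hence, when $Z=\phi'(0)$, as for the logistic function and $\tanh$, GD is optimal among these rules within an absolute constant in every dimension $N\ge3$.

For the identity transfer function, a quadratic lower bound holds for all algorithms [6]. For the logistic function it does not, since [11] gives an algorithm with noise-free loss at most $N\ln2$. Even predicting with the shortest weight vector consistent with the past examples errs at most $N$ times and loses at most $NU$. The quadratic loss in Theorem 4 is thus the price of keeping only the weight vector.

Our second application concerns EG$^\pm$.

*Theorem 5:* Let $u=(1,\dots,1)$. Consider EG$^\pm$ with start vector $0$, scaling factor $U>N$, and any learning rate $\eta>0$. The supremum of its loss over noise-free sequences of unit instances with at most two nonzero components is at least

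$$\frac{\phi'(0)\,N^4}{20\,U^2}.$$

For this target $d_F(u,0)\le(N/U)^2$, so [11, Theorem 7] gives the upper bound $16ZN^2/3$ at a suitable learning rate. For $N<U\le2N$, the best tuned worst-case loss of EG$^\pm$ is therefore $\Theta(N^2)$, against at most $2ZN$ for GD. To match the order of GD, the scaling factor must be at least of order $N^{3/2}$.

## V. Open Problems

Our proofs use smoothness, which excludes the $p$-norm algorithms and rules that project onto a closed set. It would be interesting to know whether continuity suffices.

We have also assumed that the weight vector is the whole state. For the logistic function, a state of order $N^2$ numbers removes the dependence on the norms. We do not know how much state is needed to escape Theorem 4.

Finally, the sparse instances in Theorem 5 have real components, while the simulations in [11] used components in $\{-1,0,1\}$. The worst case over sparse instances of that kind remains open.

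## Appendix A. Proofs

We write $g(w,x)=\partial_\delta A(w,x,0)$ for the direction of the update and $\kappa(w,x)=x\cdot g(w,x)$ for its gain.

### A.1. Moving the Weights with Correct Examples

Fix a target $u$ and abbreviate $V(w)=V(u,w)$ and $R(w)=R(u,w)$. Here and in Lemmas 10 and 11, these may be defined with instances from either $\mathcal X=\mathbb S$ or $\mathcal X=\mathbb S_2$, the set of unit vectors with at most two nonzero components. Both sets are connected.

If a trial with loss $L$ takes $w$ to $w'$, then

$$V(w)\ge L+V(w'). \tag{10}$$

On a fixed sequence, the weights and the loss depend continuously on the start vector. Hence $V$ is lower semicontinuous, and

$$w'\in R(w)\quad\text{implies}\quad R(w')\subseteq R(w)\ \text{ and }\ V(w')\le V(w). \tag{11}$$

A *probe* on an open set $O\subseteq\Omega$ is a smooth choice of instances $x(w,\delta)\in\mathcal X$, for $w\in O$ and small $|\delta|$, such that $(u-w)\cdot x(w,\delta)=\delta$. Its *free field* is the vector field $Y(w)=g(w,x(w,0))$.

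Let $z=w_0-u\ne0$ and let $x_0\in\mathbb S$ be orthogonal to $z$. By the implicit function theorem there is a probe in $\mathbb S$ near $w_0$ with $x(w_0,0)=x_0$. If $x_0$ is supported on $\{i,j\}$ and $z_i\ne0$, the same argument on a circle gives a probe in $\mathbb S_2$. For either $\mathcal X$, the vectors $x_0$ so obtained span $z^\perp$.

We use Chow's theorem [7] in the following form. If smooth vector fields on a connected open set, together with their pairwise Lie brackets, span $\mathbb R^N$ at every point, then any two points are joined by finitely many arcs of their integral curves, traversed in either direction.

*Lemma 6:* Suppose that

$$A(w,x,0)=w\quad\text{for all $w$ and $x$}. \tag{12}$$

If $w$ and $w'$ lie on one integral curve of a free field, then $w'\in R(w)$ and $V(w')=V(w)$. If the free fields and their pairwise brackets span $\mathbb R^N$ at $w$, then $V(w)=\infty$.

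*Proof:* A trial with the instance $x(w,\delta)$ takes $w$ to $w+\delta Y(w)+O(\delta^2)$, uniformly on compact sets. Suppose that the flow of $Y$ takes $w$ to $w'$ in time $s$, of either sign. Then $n$ trials with $\delta=s/n$ form an Euler approximation of this flow, and their result tends to $w'$ as $n\to\infty$. So $w'\in R(w)$, and likewise $w\in R(w')$. By (11), $V(w)=V(w')$.

Under the spanning hypothesis, Chow's theorem makes $V$ constant on a neighborhood of $w$. A trial with a small nonzero error has positive loss and stays in this neighborhood. By (10) the constant is infinite. □

### A.2. The Direction of the Update

In this subsection $\mathcal X=\mathbb S$.

*Lemma 7:* Condition (B2) implies (12) and $0<\kappa(w,x)<2$ for all $w$ and $x$.

*Proof:* If $A(u,x,0)\ne u$, then $V(u,u)>0$ by (3) and (10). Since $V$ is lower semicontinuous, this contradicts (B2).

Next suppose that $|1-\kappa(u,x)|\ge1$. Take the target $u$, start at $w_1=u-\epsilon x$, and present $x$ repeatedly. We have $V(u,w_t)\le V(u,w_1)=O(\epsilon^2)$. Applying (3) to an instance parallel to $w_t-u$ gives $\|w_t-u\|=O(\epsilon)$, uniformly in $t$. Now

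$$\delta_{t+1}=\bigl(1-\kappa(w_t,x)+O(\delta_t)\bigr)\delta_t,$$

so $|\delta_{t+1}|\ge(1-C\epsilon)|\delta_t|$ for a constant $C>0$. As $\delta_1=\epsilon$, we get $\sum_t\delta_t^2\ge\epsilon/(2C)$ for small $\epsilon$. By (3), this contradicts (B2). □

The next lemma uses the fundamental theorem of projective geometry [3]: a bijection of a real projective space of dimension at least two that maps collinear points to collinear points is induced by an invertible linear map.

*Lemma 8:* Let $g:\mathbb S\to\mathbb R^N$ be continuous with $x\cdot g(x)>0$. Suppose that $g(E\cap\mathbb S)$ fails to span $\mathbb R^N$ for every linear hyperplane $E$. Then $g(x)=c(x)Bx$ for an invertible matrix $B$ and a positive function $c$.

*Proof:* For a subspace $E$, let $E^g$ be the span of $g(E\cap\mathbb S)$. No unit vector of $E$ is orthogonal to $E^g$, so $\dim E^g\ge\dim E$. We claim equality, which holds in dimensions $N$ and $N-1$. Assume it in dimension $k+1<N$, and suppose that $\dim E=k<\dim E^g$. Then every $(k+1)$-dimensional $E_1\supset E$ has $E_1^g=E^g$. These subspaces cover $\mathbb R^N$, so $(\mathbb R^N)^g$ has dimension $k+1<N$, a contradiction.

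Hence $g$ induces a continuous map $\bar g$ of projective space. It maps each line into a line, is constant on no line, and maps no plane into a line.

Suppose that distinct points $p_1,p_2$ have the same image. The points with a different image form a nonempty open set, so one of them, $p_3$, lies off the line $p_1p_2$. The lines $\Lambda_1=p_1p_3$ and $\Lambda_2=p_2p_3$ are mapped into the same line $\Pi$. In the plane that they span, the set $O$ of points mapped outside $\Pi$ is open and nonempty.

Let $b\in\Lambda_2\setminus\{p_3\}$. A line through $b$ and a point of $O$ meets $\Lambda_1$ at a point $a\ne p_3$. For $b'\in\Lambda_2$ near $b$, the line $ab'$ still meets $O$. Its image therefore meets $\Pi$ in at most one point, and so $\bar g(b')=\bar g(a)$. Thus $\bar g$ is locally constant on the connected set $\Lambda_2\setminus\{p_3\}$, and hence constant on $\Lambda_2$. This is a contradiction.

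So $\bar g$ is injective. By invariance of domain and compactness it is also onto. The fundamental theorem gives $g(x)=c(x)Bx$. The function $c$ is continuous and nonzero, and its constant sign can be absorbed in $B$. □

*Lemma 9:* Suppose that (12) holds, $\kappa>0$ everywhere, and $V(u,w)<\infty$ for all $u,w$. Then there are a smooth $F$ with positive definite Hessian and a smooth $c>0$ such that

$$g(w,x)=c(w,x)H(w)x,\qquad H=(\nabla^2F)^{-1}. \tag{13}$$

*Proof:* Fix $w$. Every linear hyperplane equals $(w-u)^\perp$ for some $u\in\Omega$. By Lemma 6, Lemma 8 applies to $g(w,\cdot)$, so $g(w,x)$ is a positive multiple of $B(w)x$.

Normalize by $B(w)x_0=g(w,x_0)$, where $x_0=(1,\dots,1)/\sqrt N$. The columns of $B(w)$ are then found by expanding $g(w,x_0)$ in the basis $g(w,e_1),\dots,g(w,e_N)$. So $B$ is smooth. Put $G=B^{-1}$ and define the one-forms

$$\sigma_i=\sum_jG_{ij}\,dw_j,\qquad\omega_u=\sum_i(w_i-u_i)\sigma_i .$$

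At $w\ne u$, the free fields for the target $u$ span the kernel of $\omega_u$. By Lemma 6 their brackets also lie in this kernel. For free fields $d\omega_u(Y_1,Y_2)=-\omega_u([Y_1,Y_2])$, so $d\omega_u$ vanishes on the kernel. That is, $\omega_u\wedge d\omega_u=0$. With $z=w-u$ and $\beta=\sum_idw_i\wedge\sigma_i$, this reads

$$\Bigl(\sum_iz_i\sigma_i\Bigr)\wedge\Bigl(\beta+\sum_jz_j\,d\sigma_j\Bigr)=0 .$$

For fixed $w$ it holds for all small $z$, so the parts linear and quadratic in $z$ vanish separately.

Since $N\ge3$, a two-form whose product with every $\sigma_i$ vanishes is zero. The linear part therefore gives $\beta=0$, which says that $G$ is symmetric. It is positive definite because $\kappa>0$.

In the quadratic part, the coefficient of $z_i^2$ gives $d\sigma_i=\psi_i\wedge\sigma_i$ for some one-form $\psi_i$. The coefficient of $z_iz_j$ then gives $(\psi_i-\psi_j)\wedge\sigma_i\wedge\sigma_j=0$. So the coefficient $a_k$ of $\sigma_k$ in $\psi_i$ is the same for all $i\ne k$. It is smooth, being a coefficient of $d\sigma_i$. With $\psi=\sum_ka_k\sigma_k$, we have $d\sigma_i=\psi\wedge\sigma_i$ for all $i$.

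Differentiating gives $d\psi\wedge\sigma_i=0$ for all $i$, so $d\psi=0$. Since $\Omega$ is convex, $\psi=dh$ for some function $h$. The forms $e^{-h}\sigma_i$ are then closed, so $e^{-h}G$ is the Jacobian of a map. This Jacobian is symmetric, so the map is a gradient $\nabla F$. Then $B=e^{-h}H$, which proves (13). □

### A.3. From Directions to Progress Invariants

We have $\nabla_wd_F(u,w)=\nabla^2F(w)(w-u)$. So $d_F(u,\cdot)$ has positive derivative along every ray from $u$, and its positive level sets are smooth hypersurfaces that meet each ray at most once. If $F$ is a potential, they meet every ray and are diffeomorphic to $\mathbb S$.

We also use the coordinates $\theta=\nabla F(w)$. As a function of $\theta$, the distance $d_F(u,w)$ has gradient $w-u$ and Hessian $H(w)$.

*Lemma 10:* Suppose that (12) and (13) hold.

a) If every $R(u,w)$ is compact, then $F$ is a potential.

b) If $F$ is a potential and $V(u,w)<\infty$, then $R(u,w)$ contains every $v$ with $d_F(u,v)\le d_F(u,w)$.

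*Proof:* Let $w\ne u$ and $r=d_F(u,w)$. By (13), the free fields are tangent to the level sets of $d_F(u,\cdot)$ and span their tangent spaces. Composing their flows therefore covers a neighborhood of any point within its level set. By Lemma 6 and (11), $R(u,w)$ contains the connected component $C$ of $w$ in the level set.

a) The component $C$ is compact. Its radial projection from $u$ to $\mathbb S$ has an open and compact image, so $C$ meets every ray from $u$. Hence $\{v:d_F(u,v)\le r\}$ is the compact region bounded by $C$. This holds for every attained value $r$. So $d_F(u,v)$ tends to its supremum $s(u)$ as $v$ leaves the compact subsets of $\Omega$.

It remains to show that $s(u)=\infty$. Suppose that $s(u)$ and $s(u')$ are both finite, with $u\ne u'$. By (4), $\nabla F(v)\cdot(u-u')$ then has the same limit at both ends of the part of the line $uu'$ that lies in $\Omega$. This is impossible, since it is strictly monotone along that line. So $s$ is finite at no more than one point $u$. But for small $z\ne0$, the function $d_F(u,\cdot)$ differs by a constant from the average of $d_F(u+z,\cdot)$ and $d_F(u-z,\cdot)$, both of which tend to infinity.

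b) Present on each trial the coordinate vector with the largest absolute error. The total loss is finite, so $w_t\to u$ by (3). For each $n$, the distances to $u$ attainable after $n$ trials form a continuous image of the connected set $\mathcal X^n$. This image is an interval, and it contains $r$ because an instance with zero error may be repeated. So every level in $(0,r]$ is reached. The level sets are connected, so the first paragraph and (11) give the claim. □

Consequently, if (12) and (13) hold for a potential $F$, then for fixed $u$ we have $V(u,w)=\bar V(d_F(u,w))$, where $\bar V$ is nondecreasing and $\bar V(0)=0$. If $\bar V(r_0)$ is finite, then $\bar V$ is differentiable almost everywhere on $(0,r_0)$, and $\bar V(r_0)\ge\int_0^{r_0}\bar V'(r)\,dr$.

*Lemma 11:* Suppose that (12) and (13) hold for a potential $F$, and fix $u$. There is a smooth function $Q$ on $\Omega\times\mathbb S$ such that every trial satisfies

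$$d_F(u,w)-d_F(u,w')=\delta^2Q(w,x),$$

and $Q(u,x)=c(u,x)(1-\kappa(u,x)/2)$.

Furthermore, let $\bar V$ be finite near $r>0$ and differentiable at $r$. If $d_F(u,w)=r$ and $x=x(w,0)$ for some probe, then

$$\bar V'(r)\,Q(w,x)\ge\tfrac12\phi'(u\cdot x). \tag{14}$$

If the rule is a mirror rule for $F$, then (9) holds as well.

*Proof:* First treat $\delta$ as an independent variable. By (12), (13), and Taylor's formula,

$$d_F(u,w)-d_F(u,A(w,x,\delta))=\delta\,c(w,x)\,(u-w)\cdot x+\delta^2P(w,x,\delta)$$

with $P$ smooth. Substituting $\delta=(u-w)\cdot x$ gives $Q=c+P$. At $w=u$ we have $P(u,x,0)=-\frac12g^{\mathrm T}\nabla^2F\,g=-c\kappa/2$.

Now apply (10) to the instance $x(w,\delta)$. By (2),

$$\tfrac12\bigl(\phi'(u\cdot x)+o(1)\bigr)\delta^2\le\bar V(r)-\bar V\bigl(r-\delta^2Q(w,x(w,\delta))\bigr).$$

Dividing by $\delta^2$ and letting $\delta\to0$ gives (14).

For a mirror rule, $\alpha=c\delta+O(\delta^2)$. In the coordinates $\theta$, the progress is $\alpha\delta-\frac12\alpha^2x^{\mathrm T}Hx+O(\alpha^3)$. So where the error is zero,

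$$Q=c-\tfrac12c^2\,x^{\mathrm T}Hx\le\frac1{2\,x^{\mathrm T}Hx},$$

and (9) follows from (14). □

*Proof of Theorem 1:* Suppose that (7) holds, and let $K=\{v:d_F(u,v)\le r\}$. If $w\in K$, then by induction the weights stay in $K$, and summing (7) gives $V(u,w)\le d_F(u,w)/\gamma$. This proves (B1). Taking $r=1$ proves (B2).

Conversely, suppose that the rule has a loss bound. Lemmas 7, 9, and 10 give a potential $F$ satisfying (13). By (2) and compactness, it suffices for (7) to show that $Q(w,x)>0$ everywhere. There are three cases.

- If the error is nonzero, then (10) gives $V(u,w')<V(u,w)$. Since $\bar V$ is nondecreasing, the distance decreases and $Q>0$.
- If $w=u$, then $Q>0$ because $\kappa<2$.
- Let $w\ne u$ and $x\perp w-u$, and suppose that $Q(w,x)\le0$. Put $r_0=d_F(u,w)$, and let $w(r)$ be the point of level $r$ on the ray from $u$ through $w$. Then $x\perp w(r)-u$, and $Q(w(r),x)\le C|r-r_0|$ near $r_0$ for some $C>0$. By (14), $\bar V'(r)\ge\phi'(u\cdot x)/(2C|r-r_0|)$ for almost all such $r$. This is not integrable, contradicting $\bar V(r_0)<\infty$.

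Equation (8) follows from (7) and Lemma 10.

For uniqueness, let $\tilde F$ also satisfy (7). Along any probe, the progress in $d_{\tilde F}$ is nonnegative for both signs of $\delta$, so its first-order term vanishes. Varying the target gives $z^{\mathrm T}\nabla^2\tilde F\,Hx=0$ whenever $z\perp x$. Every vector is then an eigenvector of $\nabla^2\tilde F\,H$, so $\nabla^2\tilde F=\lambda\nabla^2F$ for a smooth function $\lambda>0$. The forms $\lambda\,d\theta_i$ are thus exact. Hence $d\lambda\wedge d\theta_i=0$ for all $i$, and $\lambda$ is constant. □

*Proof of Theorem 2:* Fix $w$ and an example $(x,y)$, and let $w'$ be the updated vector. The right-hand side of (7) is an affine function of $u$ with gradient $\nabla F(w')-\nabla F(w)$. It is nonnegative on the whole hyperplane $u\cdot x=\phi^{-1}(y)$, so it is constant there. Its gradient is therefore a multiple of $x$. □

*Proof of Corollary 3:* By (13), $b(w,x)$ is a positive multiple of $H(w)x$. Fix $w$ and $v\ne0$, put $G=\nabla^2F(w)$, and take $x$ parallel to $Gv$. As $y$ varies, the updated vectors include $w+sv$ for all small $s$. By Theorem 2, $\nabla F(w+sv)-\nabla F(w)$ is a multiple of $Gv$.

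Differentiating twice in $s$ shows that $\nabla^3F(w)[v,v,z]=0$ whenever $z^{\mathrm T}Gv=0$. So the cubic form $\nabla^3F(w)[v,v,v]$ is constant on the ellipsoid $v^{\mathrm T}Gv=1$. Being odd, it is zero. Hence $H$ is constant. □

### A.4. Proofs of the Lower Bounds

*Proof of Theorem 4:* By Theorem 2, the rule is a mirror rule for a potential $F$. We may assume $F(0)=0$ and $\nabla F(0)=0$. Let $\ell_w(p)=F(w)+\nabla F(w)\cdot(p-w)$, so that $\ell_w\le F$ and $d_F(u,w)=F(u)-\ell_w(u)$.

Put $\rho=U/2$. Let $v$ maximize $F$ on the ball $\|p\|\le\rho$, and let $M=F(v)>0$. Then $\|v\|=\rho$, and $\nabla F(v)$ is a positive multiple of $v$. We take the target $u=2v$, for which $d_F(u,0)=F(u)\ge2M$.

Fix $0<s<M$ and put $\mu=2(M+s)/\rho^2$. Maximize

$$J(p,w)=\ell_w(p)-\tfrac12\mu\|p\|^2$$

over $\|p\|\le\rho$ and over the compact level set $\{w:\ell_w(u)=s\}$.

We first show that a maximizer has $\|p\|<\rho$. If $\|p\|=\rho$, then $J\le M-\mu\rho^2/2=-s$. On the other hand, let $f(\tau)=F(\tau v)$. The value $\ell_{\tau v}(u)=f(\tau)+(2-\tau)f'(\tau)$ is zero at $\tau=0$ and at least $2M$ at $\tau=1$. So it equals $s$ for some $0<\tau<1$, and there $J(0,\tau v)=f(\tau)-\tau f'(\tau)>-s$.

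Let $(p,w)$ be a maximizer and $\theta=\nabla F(w)$. On the level set, $\ell_w(p)=s+\theta\cdot(p-u)$. So $p=\theta/\mu$, and $\theta$ is a local maximizer of $\|\theta\|^2/(2\mu)-\theta\cdot u$ on the level set. The first- and second-order Lagrange conditions in the coordinates $\theta$ give a number $\lambda$ with

$$p-u=\lambda(w-u),\qquad \frac1\mu\le\lambda\,x^{\mathrm T}H(w)x\quad\text{for all unit }x\perp w-u.$$

In particular $\lambda>0$.

We claim that $\lambda\le3$. If $\lambda>1$, then $w$ lies between $u$ and $p$, so

$$F(w)=\ell_w(w)\le\max(\ell_w(u),\ell_w(p))\le M.$$

Since also $F(w)\ge M+\nabla F(v)\cdot(w-v)$, we get $v\cdot w\le\rho^2$. Then $\lambda\rho^2\le\lambda\,v\cdot(u-w)=v\cdot(u-p)\le3\rho^2$, as claimed.

As $N\ge3$, some unit $x$ is orthogonal to both $w-u$ and $u$. By (9), for almost all $s\in(0,M)$ we have $\bar V'(F(u)-s)\ge\phi'(0)/(3\mu)$. Hence

$$V(u,0)\ge\phi'(0)\int_0^M\frac{\rho^2\,ds}{6(M+s)}=\frac{\ln2}{24}\,\phi'(0)U^2\ge\frac{\phi'(0)U^2}{35}.\qquad\square$$

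*Proof of Theorem 5:* We take $\mathcal X=\mathbb S_2$. For every $\eta>0$, EG$^\pm$ is a mirror rule satisfying (12) and (13), with $c=\eta\phi'(w\cdot x)$. We may assume that $V(u,0)$ is finite.

Put $b=N/U$. In the coordinates (6), the target has $U\theta_i=a$ for all $i$, where $\tanh a=b$. The distance $d_F(u,0)$ is the relative entropy between $(\frac{1+b}2,\frac{1-b}2)$ and $(\frac12,\frac12)$. By Pinsker's inequality it is at least $b^2/2$.

For $\tau>0$, let $w$ have $U\theta_1=U\theta_2=a+\tau$ and $U\theta_i=a$ for $i\ge3$. Then $w_1=w_2>1$, and

$$r=d_F(u,w)=\ln\frac{(N-2)\cosh a+2\cosh(a+\tau)}{N\cosh a}-\frac{2\tau}U\le-\ln(1-2q_1).$$

As $\tau$ varies, $r$ takes every positive value.

The instance $x=(e_1-e_2)/\sqrt2$ is orthogonal to $u$ and $w$. It belongs to a probe in $\mathbb S_2$ because $w_1\ne u_1$. Moreover, $x^{\mathrm T}H(w)x=U^2q_1\ge U^2(1-e^{-r})/2$. By (9) and $b<1$,

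$$V(u,0)\ge\frac{\phi'(0)U^2}2\int_0^{b^2/2}\Bigl(r-\frac{r^2}2\Bigr)dr\ge\frac5{96}\,\phi'(0)U^2b^4\ge\frac{\phi'(0)N^4}{20U^2}.\qquad\square$$

### A.5. The Three Examples

*1) Averaging GD and EG$^\pm$.* After rescaling we may take $U=1$. The direction $g(w,x)$ of the average is a positive multiple of $(aI+H(w))x$, where $a>0$ and $H=\operatorname{diag}(q)-ww^{\mathrm T}$. Suppose that $V$ is finite everywhere. By Lemma 9, $aI+H$ is then a scalar function times the inverse Hessian of some $\tilde F$. The fields

$$Y_i=(aI+H)e_i=(a+q_i)e_i-w_iw$$

are thus multiples of the coordinate fields of the chart $\nabla\tilde F$. So $[Y_1,Y_2]$ lies in the span of $Y_1$ and $Y_2$.

We compute this bracket. The fields $He_i=\partial/\partial\theta_i$ commute. Also, $q_i^2-w_i^2$ does not depend on $i$, and $\sum_iq_i=1$. Differentiating these relations gives $\partial q_j/\partial w_i=-w_i/(q_iq_jT)$ for $i\ne j$, where $T=\sum_k1/q_k$. Hence

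$$[Y_1,Y_2]=a\Bigl(1-\frac1{q_1q_2T}\Bigr)(w_1e_2-w_2e_1).$$

Take $w_1>w_2>w_3=\dots=w_N>0$. Then $q_1>q_2>q_3$ and $q_1q_2T>\sum_iq_i=1$, so the bracket is nonzero. Any combination of $Y_1$ and $Y_2$ with zero third component is a multiple of $w_1(a+q_2)e_2-w_2(a+q_1)e_1$. Since $q_1\ne q_2$, the bracket is not such a multiple, a contradiction.

*2) A bounded domain.* For EG$^\pm$ with small $\eta$, [11, Lemma 6] and (2) give progress at least $\gamma\delta^2$ for a single $\gamma>0$, because $\Omega$ is bounded. As a function of $\theta$, the distance has gradient of norm $\|w-u\|\le2U$. So adding $\gamma\delta^2e_1/(4U)$ to the update of $\theta$ leaves progress at least $\gamma\delta^2/2$. The new rule has a loss bound and violates (5).

*3) Two inputs.* Let $\Psi$ be the square of a non-Euclidean norm on $\mathbb R^2$, smooth with positive definite Hessian away from the origin. For unit $x$, let $x'$ be its rotation by a right angle. Define $g(x)$ by $x\cdot g(x)=1$ and $\nabla\Psi(x')\cdot g(x)=0$, and update by $w'=w+\delta g(x)$.

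Then $w'-u$ is a multiple of $x'$, so $\nabla\Psi(w'-u)\cdot g(x)=0$. Strong convexity gives $\Psi(w-u)-\Psi(w'-u)\ge\gamma\delta^2$ for some $\gamma>0$, and the rule has a loss bound. Either (5) or (7) would make $g(x)$ parallel to $Hx$ for a positive definite $H$. Then $\nabla\Psi(x')$ would be parallel to $H^{-1}x'$, and the level curves of $\Psi$ would be ellipses, contrary to assumption. This is the planar exception familiar from Kakutani's characterization of Euclidean norms by projections [12].
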